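# Optimality of the Maddah-Ali–Niesen Scheme under Arbitrary Cache Placement, for Large Libraries and Delivery from the Requested Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded caching lowers the peak load of a shared link by filling the users' memories before their requests are known. With $N$ files and $K\le N$ users, the scheme of Maddah-Ali and Niesen (MAN) minimizes the worst-case load when the cache placement is uncoded. For arbitrary placement, it is known in general to be optimal only within a factor of about $2$. This paper leaves the placement unrestricted and instead restricts what the server may encode.

First, suppose that every broadcast is a function of the requested files, which costs nothing under uncoded placement. We prove that the MAN scheme is then exactly optimal for every cache size $M$ if $N\ge K(K+1)/2$, and for every $N$ if $M\ge (K+1)/2$. Both phases may be nonlinear, and the caches may mix all the files. If instead the delivery is unrestricted and each file is cached separately, through arbitrary functions, the MAN scheme is optimal if and only if $KM/N\ge K-N$. Second, we prove a converse bound for all schemes, in terms of the entropy left in a broadcast once the files up to the last requested one are known. When this entropy is zero, the load is at least $(1+M^{-1/2})^{-2}$ times the MAN load, for all $N$ and $K$.

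Consequently, for $N\ge K(K+1)/2$, any improvement on the MAN scheme must both code across files in the caches and make some broadcast depend on files that nobody requested. Whether such an improvement exists remains open.

## I. Introduction

The demand placed on a content delivery network changes greatly over a day. Caching uses the quiet hours to store data near the users, so that less has to be sent in the busy hours. Maddah-Ali and Niesen [1] showed that well-chosen cache contents also let one coded transmission serve many users with different requests.

We study their shared-link model, with $N$ files and $K$ users who each store $M$ files' worth of data. Wan, Tuninetti and Piantanida [2] proved that the MAN scheme is optimal for $N\ge K$ if the caches hold plain copies of file bits. They concluded that further progress requires coded placement. This raises the question of whether coded placement is enough.

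*Our main result is that, for large libraries, it is not: if the server encodes only the requested files, no placement improves on the MAN scheme.* Under uncoded placement the server gains nothing from unrequested files, so this restriction is invisible in [2]. For $N\ge K(K+1)/2$, it turns out to be the only property of uncoded placement that the converse needs.

### A. Past Work

*Converse bounds for uncoded cache placement.* With uncoded caches and a fixed demand, delivery is an index coding problem. The proof in [2] averages the acyclic index coding bound [3] over demands and user orders. Yu, Maddah-Ali and Avestimehr [4] determined the optimal worst-case and average loads under uncoded placement for all $N$ and $K$.

*Achievability with coded cache placement.* Coding across files reduces the load for small caches when $N\le K$ [1], [5]–[8]. Erasure codes applied to each file separately improve on random uncoded placement in decentralized systems [9], [10].

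*Converse bounds for any cache placement.* The multiplicative gap of $12$ in [1] was reduced in a series of works, including [11], [12]. The best published gap that we know of is $2.00884$, and $2$ for $N\ge K(K+1)/2$ [13]. The same paper shows that, as $N\to\infty$, the MAN scheme is optimal if $KM/N\le1$ or $KM/N\ge\lceil (K-3)/2\rceil$. This covers every cache size only for $K\le5$. Exact results for two users, for two files with large caches, and for small caches appear in [14], [15].

*Converse bounds for classes of coded placements.* The optimal linear tradeoff for $N=K=3$ is given in [8]. Tuninetti [16] recently studied row-wise placement, in which the caches are functions of disjoint parts of the library, so that $KM/N\le1$.

### B. Main Contributions

We call the delivery *local* if each broadcast is a function of the requested files. We call the placement *file-wise* if each cache consists of functions of individual files. Table I summarizes the results. None of them assumes linearity.

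**Table I. Summary of the results.**

| Placement | Delivery | Result | Earlier work |
|---|---|---|---|
| Any | Local | MAN is optimal if $N\ge K(K+1)/2$ or $M\ge(K+1)/2$ | Optimal under uncoded placement [2], [4] |
| File-wise | Any | MAN is optimal if and only if $KM/N\ge K-N$ | Same criterion under uncoded placement [2], [4] |
| Any | Uses no file after the last requested one | Gap at most $(1+M^{-1/2})^2$ for all $N,K$ | Gap of about $2$ [13] |

1. *Exact optimality.* Theorem 1 proves the first two rows. The acyclic bound treats one demand at a time, and it can lose a factor of $2$ even for file-wise placement. We use several shifted demands together, arranged so that the contributions of the users add up by the chain rule.

2. *A converse bound for all schemes.* Theorem 2 bounds the load of an arbitrary scheme in terms of how much its broadcasts depend on later files. It gives the third row. It also shows that, when $M$ is large and the MAN load is at least $1$, a constant-factor gain requires this dependence to account for a constant fraction of some broadcast.

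We do not determine the optimal load when both phases are unrestricted.

### C. Paper Outline

Section II gives the model and recalls known results. Section III proves the exact optimality results, and Section IV proves the bound for arbitrary schemes. Section V concludes. Three lemmas are proved in the appendices.

## II. System Model and Some Known Results

### A. Notation

We write $[a:b]=\{a,\dots,b\}$ and $[b]=[1:b]$, with $[a:b]$ empty if $b<a$. For a set $\mathcal I$, we write $F_{\mathcal I}=(F_i:i\in\mathcal I)$, and likewise for other sequences. All random variables take finitely many values, and logarithms are to base $2$. Throughout,
$$\mu=M/N,\qquad t=K\mu .$$

### B. The Centralized Caching Problem: Definition

The model is that of [1].

- The server holds independent files $F_1,\dots,F_N$, each uniform on $\{0,1\}^B$.
- User $k\in[K]$ stores a function $Z_k$ of the files, of at most $MB$ bits, where $M\in[0,N]$.
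- For each demand $\mathbf d\in[N]^K$, the server broadcasts a function $X_{\mathbf d}$ of the files, of $\lceil RB\rceil$ bits.
- User $k$ estimates $F_{d_k}$ from $\mathbf d$, $Z_k$ and $X_{\mathbf d}$.

Let $P_{\rm e}$ be the largest probability, over demands, that some user is wrong. The load $R$ is *achievable* if some sequence of schemes has $B\to\infty$ and $P_{\rm e}\to0$. The infimum of the achievable loads is $R^\star$. By Fano's inequality,
$$H(F_{d_k}\mid Z_k,X_{\mathbf d})\le\delta:=1+P_{\rm e}B=o(B). \tag{1}$$

**Definition 1 (Placement classes).** The placement is *file-wise* if $Z_k=(Z_{k,1},\dots,Z_{k,N})$ for every $k$, where $Z_{k,i}$ is an arbitrary function of $F_i$. It is *uncoded* if, in addition, each $Z_{k,i}$ is a fixed subset of the bits of $F_i$.

**Definition 2 (Delivery classes).** The delivery is *local* if every $X_{\mathbf d}$ is a function of $(F_{d_1},\dots,F_{d_K})$. It is *causal* if every $X_{\mathbf d}$ is a function of $F_{[\max_k d_k]}$.

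Let $R^\star_{\rm fw}$, $R^\star_{\rm u}$, $R^\star_{\rm loc}$ and $R^\star_{\rm cau}$ be the optimal loads under these four constraints. In each case the other phase is unrestricted. Then
$$R^\star\le R^\star_{\rm cau}\le R^\star_{\rm loc}\le R^\star_{\rm fw}\le R^\star_{\rm u}. \tag{2}$$
Only the third inequality needs an argument. Take a file-wise scheme and a demand. Fix values of the unrequested files for which the conditional error probability is at most $P_{\rm e}$. The server encodes with these values in place of the true ones, and each user makes the same substitution in its cache. The resulting delivery is local.

### C. The Centralized Caching Problem: MAN Achievability

For a positive integer $n$, let $R_n:[0,1]\to\mathbb R$ be the piecewise linear function with
$$R_n(i/n)=\frac{n-i}{i+1},\qquad i\in[0:n].$$
The MAN scheme has uncoded placement and achieves $R_{\rm MAN}:=R_K(\mu)$ [1].

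For $q\in[n]$, define
$$P=\frac{n(n+1)}2,\qquad Q=\frac{q(q+1)}2,\qquad A=\sum_{j=1}^n\min(j,q)=\frac{q(2n-q+1)}2. \tag{3}$$
Evaluating both sides at the two endpoints shows that
$$R_n(\mu)=\frac{A-P\mu}{Q}\qquad\text{for } q-1\le n\mu\le q. \tag{4}$$
For $\mu>0$ we also have
$$\frac{n(1-\mu)}{1+n\mu}\le R_n(\mu)\le\frac{1-\mu}{\mu}. \tag{5}$$
The lower bound holds because $R_n$ interpolates the convex function on the left. For the upper bound, $R_n(\mu)\le n(1-\mu)/q$ holds at both endpoints of the segment in (4), hence on all of it, and $q\ge n\mu$.

By [2], [4], $R^\star_{\rm u}$ is the piecewise linear function of $t$ whose values at the integers are
$$\frac{\binom K{t+1}-\binom{K-\min(K,N)}{t+1}}{\binom Kt}.$$
Hence $R^\star_{\rm u}\le R_{\rm MAN}$, and
$$R^\star_{\rm u}=R_{\rm MAN}\iff t\ge K-N. \tag{6}$$

### D. The Acyclic Bound with Coded Caches

For $N\ge K$, the counterpart of the acyclic bound for arbitrary caches is [13, Lemma 2]
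$$RB\ge\sum_{k=1}^K H\big(F_k\mid Z_{[k]},F_{[k-1]}\big)-o(B). \tag{7}$$
Suppose that each file is encoded with a maximum distance separable code, and that different users store different code symbols. The sum in (7) is then $B\sum_k\max(0,1-k\mu)\le B/(2\mu)$. In contrast, $R_{\rm MAN}$ tends to $1/\mu-1$ as $K$ grows. So (7) cannot remove the factor $2$, even for file-wise placement.

## III. Converse Bound for Local Delivery or File-wise Placement

### A. Theorem Statement

**Theorem 1.** *Let $q=\min(K,\lfloor t\rfloor+1)$.*

*(a) If*
$$N\ge\frac{K(K+1)}{4q-2}, \tag{8}$$
*then $R^\star_{\rm loc}=R_{\rm MAN}$. In particular, this holds for all $M$ when $N\ge K(K+1)/2$, and for all $N$ when $M\ge(K+1)/2$.*

*(b) We have $R^\star_{\rm fw}=R_{\rm MAN}$ if and only if $t\ge K-N$. In particular, this holds for all $M$ when $N\ge K$.*

We first illustrate the method on the smallest case that [13] leaves open for large $N$.

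### B. An Example

Let $K=6$, $N\ge21$ and $1\le t\le2$, and let the delivery be local. We omit $o(B)$ terms. Let $Y_1$ and $Y_2$ be the broadcasts for the demands
$$(1,2,3,4,5,6)\qquad\text{and}\qquad(2,3,4,5,6,1).$$
Both are functions of $F_{[6]}$.

Give user $k$ the files $F_{[k-1]}$, and then reveal $Y_1,F_k,Y_2,F_{k+1}$ in this order. Each of these two files is determined by $Z_k$ and the broadcast just before it. Therefore
$$I\big(Z_k;F_{[k:6]}\mid F_{[k-1]}\big)\ge H\big(F_k\mid F_{[k-1]},Y_1\big)+H\big(F_{k+1}\mid F_{[k]},Y_1,Y_2\big), \tag{9}$$
where the last term is absent for $k=6$.

No cache appears on the right of (9). Summed over $k$, the right-hand sides give
$$H\big(F_{[6]}\mid Y_1\big)+H\big(F_{[2:6]}\mid F_1,Y_1,Y_2\big)\ge(6-R)B+(5-2R)B .$$
The left-hand sides split into $21$ terms $I(Z_k;F_j\mid F_{[j-1]})$, one for each pair $k\le j$. Averaged over all labelings of the users and files, their sum is at most $21\mu B$, by Lemma 2 below. Thus
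$$3R+21\mu\ge11 .$$
This is the line through the MAN points $(\mu,R)=(1/6,5/2)$ and $(1/3,4/3)$. At $\mu=1/4$ it gives $R\ge23/12$. The bounds of [13], which hold for all schemes, give $5/3$ there as $N\to\infty$.

The general proof uses $q$ shifted demands. It also lets several users request the same file, which lowers the requirement in this example from $N\ge21$ to $N\ge7$.

### C. Proof of Theorem 1

The main tool is the following inequality, proved in Appendix A. In applications, $G_j$ is a file, $Y_m$ is the broadcast in round $m$, and $U$ is side information. The $G_j$ need not be independent or distinct.

**Lemma 1 (Shift inequality).** *Let $q\in[n]$, and let $Q$ and $A$ be as in (3). Let $U,G_{[n]},Z_{[n]},Y_{[q]}$ be random variables such that*

1. *each $Y_m$ is a function of $(U,G_{[n]})$ and has $H(Y_m)\le r$;*
2. *$H(G_{k+m-1}\mid Z_k,Y_m)\le\delta$ for all $k\in[n]$ and $m\in[q]$ with $k+m-1\le n$.*

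*For $j>q$, put $T_j=(U,G_{[j-1]})$. For $j\le q$, let $T_j$ be either $U$ or $(U,G_{[j-1]})$. Then*
$$Qr+\sum_{1\le k\le j\le n}I(Z_k;G_j\mid T_j)\ \ge\ \sum_{j=1}^n\min(j,q)\,H(G_j\mid T_j)-A\delta. \tag{10}$$

The next lemma, proved in Appendix B, bounds the information terms for an arbitrary placement. Let $\pi$ and $\sigma$ be independent uniform permutations of $[N]$ and $[K]$. Entropies are computed for fixed $\pi$ and $\sigma$, and $\mathbb E$ denotes the average over them. Define
$$\iota_j=\mathbb E\,I\big(Z_{\sigma(1)};F_{\pi(j)}\mid F_{\pi(1)},\dots,F_{\pi(j-1)}\big),\qquad j\in[N].$$

**Lemma 2.** *Let $w_1,\dots,w_N\ge0$ have sum $P$, and suppose that $w_1+\dots+w_x\ge xP/N$ for all $x\in[N]$. Then $\sum_j w_j\iota_j\le P\mu B$.*

By (2) and the MAN scheme, $R^\star_{\rm loc}\le R^\star_{\rm fw}\le R_{\rm MAN}$. The "only if" part of (b) follows from (2) and (6). It remains to prove the lower bounds. Take $n=K$ in (3). Since $q-1\le t\le q$, by (4) it is enough to show that
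$$QR+P\mu\ge A. \tag{11}$$

*Step 1: the number of files.* We check that in both cases
$$N\ge K-q+1. \tag{12}$$
In case (b), this follows from $t\ge K-N$ and the definition of $q$. For case (a), note that every integer $x$ satisfies
$$\frac{(q+x-1)(q+x)}2-(2q-1)x=\frac{(x-q)(x-q+1)}2\ge0. \tag{13}$$
With $x=K-q+1$, this reads $P\ge(2q-1)(K-q+1)$. Condition (8) says that $(2q-1)N\ge P$, so (12) follows.

*Step 2: the demands.* Fix $\pi$ and $\sigma$. By (12) we may put
$$G_1=\dots=G_q=F_{\pi(1)},\qquad G_{q+i}=F_{\pi(i+1)}\quad\text{for } i\in[K-q].$$
In round $m\in[q]$, user $\sigma(k)$ requests $G_{k+m-1}$ if $k+m-1\le K$, and requests $G_1$ otherwise. Let $Y_m$ be the broadcast for this demand.

We apply Lemma 1 with $Z_{\sigma(k)}$ in place of $Z_k$, with $r=\lceil RB\rceil$, and with $T_j=U$ for $j\le q$. Its second hypothesis is (1). To satisfy the first, we choose $U$ as follows.

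- In case (a), $U$ is constant. Each $Y_m$ is a function of $G_{[K]}$ because the delivery is local.
- In case (b), $U$ consists of all files that are not among the $G_j$.

In both cases $T_j$ consists of files other than $G_j$, so $H(G_j\mid T_j)=B$. Hence
$$Q\lceil RB\rceil+\sum_{1\le k\le j\le K}I\big(Z_{\sigma(k)};G_j\mid T_j\big)\ge A(B-\delta). \tag{14}$$
We show next that the sum in (14) has average at most $P\mu B$. Dividing by $B$ and letting $B\to\infty$ then gives (11).

*Step 3: file-wise placement.* If $G_j=F_i$, independence of the files gives
$$I\big(Z_{\sigma(k)};G_j\mid T_j\big)=H(Z_{\sigma(k),i}).$$
The index $i$ is uniform on $[N]$ and independent of $\sigma$. Also, $\sum_iH(Z_{u,i})=H(Z_u)\le MB$ for every user $u$. Each of the $P$ terms therefore has average at most $\mu B$. This proves (b).

*Step 4: local delivery.* The sum in (14) has average $\sum_jw_j\iota_j$, where
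$$w_1=Q,\qquad w_{i+1}=q+i\ \text{ for } i\in[K-q],\qquad w_j=0\ \text{ for } j>K-q+1.$$
These weights add up to $P$. For $x\le K-q+1$, (13) and (8) give
$$w_1+\dots+w_x=\frac{(q+x-1)(q+x)}2\ge(2q-1)x\ge\frac{xP}N.$$
For larger $x\le N$, the partial sum equals $P$. Lemma 2 applies, and (11) follows.

Finally, (8) holds when $N\ge K(K+1)/2$ because $q\ge1$. It holds when $M\ge(K+1)/2$ because then $(2q-1)N\ge qN\ge tN=KM\ge P$. This proves (a). ∎

### D. Remarks

*a) On the relation to earlier converse bounds.* The closest earlier result is [13, Theorem 4], to which we owe the idea of combining several demands with repeated requests. That theorem contains the same lines (4), under the same requirement (12). It holds for all schemes, but it reaches the MAN slope only when $q$ is at least about $K/2$. Lemma 1 charges each cache only for its information about a few files, and under either of our restrictions this gives the MAN slope for every $q$. Averaging over labelings is standard [12]–[14]. For $q=1$, part (a) is already known for all schemes [13, Theorem 2].

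*b) On the need for a condition such as (8).* Take the scheme of [1] for $N=K=2$ and $M=1/2$. User $k$ stores the sum of the $k$-th halves of the two files. For equal requests the server sends the requested file, and for distinct requests it sends one half of each file. This delivery is local and has load $1$, whereas $R_{\rm MAN}=5/4$. So the threshold $N\ge3$ is sharp for $K=2$. We do not claim that (8) is sharp in general.

*c) On coding within groups of files.* Split the library into $N/g$ groups of $g$ files, and let each cache consist of arbitrary functions of individual groups. Regard each group as one file, delivered by $g$ broadcasts. This gives a file-wise scheme for $N/g$ files with the same $\mu$ and the same load. By part (b), it cannot beat the MAN scheme if there are at least $K$ groups.

## IV. Converse Bound for Arbitrary Schemes

We now allow all $N$, $K$ and $M$, and we replace the restriction on the delivery by a penalty term.

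### A. Theorem Statement

**Definition 3.** The *non-causal entropy* of a sequence of schemes is
$$L=\limsup_{B\to\infty}\frac1B\max_{\mathbf d}H\big(X_{\mathbf d}\mid F_{[\max_kd_k]}\big).$$

Always $0\le L\le R$. Causal delivery, and hence local delivery, has $L=0$.

**Theorem 2.** *Suppose that the load $R$ is achieved with arbitrary placement and delivery, with non-causal entropy $L$. Then, for every $n\in[K]$,*
$$R\ge\frac N{N+n-1}\,R_n(\mu)-6\sqrt{L\,\big(1+R_n(\mu)\big)}. \tag{15}$$

**Corollary 1.** *Let $M>0$ and*
$$\kappa=\max\left\{\frac N{N+K-1},\ \big(1+M^{-1/2}\big)^{-2}\right\}.$$
*Every load $R$ achieved with non-causal entropy $L$ satisfies*
$$R\ge\kappa R_{\rm MAN}-6\sqrt{L\,(1+R_{\rm MAN})}. \tag{16}$$
*In particular,*
$$\kappa R_{\rm MAN}\le R^\star_{\rm cau}\le R^\star_{\rm loc}\le R^\star_{\rm fw}\le R^\star_{\rm u}\le R_{\rm MAN}. \tag{17}$$

### B. Proof of Theorem 2

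We apply Lemma 1 to windows of $n$ consecutive files and add the results. A genie supplies the part of each broadcast that depends on files beyond its window. The next lemma bounds the size of this side information. It is a one-shot form of compression with side information [17], and Appendix C gives the standard proof by ranking (see, e.g., [18]).

**Lemma 3.** *Let $Y$ take at most $2^\ell$ values, where $\ell$ is an integer, and let $V$ be a random variable. There is a function $C$ of $(Y,V)$ such that $Y$ is a function of $(C,V)$ and*
$$H(C)\le H(Y\mid V)+\log(\ell+1).$$

Put $q=\min(n,\lfloor n\mu\rfloor+1)$, and let $P,Q,A$ be as in (3). Put $N'=N+n-1$. Let $b$ be a positive integer, to be chosen below. For integers $i\notin[N]$, let $F_i$ be a constant.

*Step 1: the windows.* For each of the $N'$ integers $s\in[1-n:N-1]$, consider the window $F_{s+1},\dots,F_{s+n}$. For $m\in[q]$, define a demand as follows. User $k$ requests file $s+k+m-1$ if $k+m-1\le n$ and this index lies in $[N]$. Every other user requests file $1$. Let $Y_{s,m}$ be the broadcast for this demand. All requested indices are at most $s+n$, so
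$$H\big(Y_{s,m}\mid F_{[s+n]}\big)\le LB+o(B).$$

*Step 2: the genie.* Choose a residue class modulo $b$ whose intersection $\mathcal S$ with $[1-n:N-1]$ has at most $N'/b$ elements. For each $s\in\mathcal S$ and $m\in[q]$, apply Lemma 3 to $Y_{s,m}$ and $F_{[s+n]}$. Let $C$ be the collection of the resulting variables. Then $Y_{s,m}$ is a function of $(C,F_{[s+n]})$ for every $s\in\mathcal S$, and
$$H(C)\le\frac{N'qL}{b}\,B+o(B). \tag{18}$$
For $i\in[N]$, write
$$h_i=H\big(F_i\mid C,F_{[i-1]}\big),\qquad z_{k,i}=I\big(Z_k;F_i\mid C,F_{[i-1]}\big),$$
and set both to zero for other $i$. These numbers are nonnegative. By the chain rule,
$$\sum_ih_i\ge NB-H(C),\qquad\sum_iz_{k,i}\le MB. \tag{19}$$

*Step 3: adding the windows.* For $s\in\mathcal S$, apply Lemma 1 with $U=(C,F_{[s]})$, $G_j=F_{s+j}$, $Y_m=Y_{s,m}$, and $T_j=(U,G_{[j-1]})$ for all $j$. Since $\min(j,q)$ counts the $m\in[q]$ with $m\le j$, we get
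$$QRB+\sum_{k=1}^n\sum_{j=k}^nz_{k,s+j}\ \ge\ \sum_{m=1}^q\sum_{j=m}^nh_{s+j}-o(B). \tag{20}$$
Now sum (20) over $s\in\mathcal S$.

On the left, $z_{k,i}$ occurs at most $\lceil(n-k+1)/b\rceil\le(n-k+b)/b$ times. By (19), the left-hand side is at most
$$\frac{N'QR+\big(P+(b-1)n\big)M}{b}\,B.$$

On the right, fix $i\in[N]$. Every $s$ with $i-s\in[n]$ lies in $[1-n:N-1]$. So $h_i$ occurs at least
$$v:=\sum_{m=1}^q\left\lfloor\frac{n-m+1}b\right\rfloor$$
times. As $\sum_{m=1}^q(n-m+1)=A$, we have $A-(b-1)q\le bv\le A$. By (19), the right-hand side is at least
$$vNB-vH(C)-o(B)\ \ge\ \frac{\big(A-(b-1)q\big)NB-A\,H(C)}{b}-o(B).$$

Insert (18), multiply by $b/B$, and let $B\to\infty$. This gives
$$N'QR\ge N\big[A-P\mu-(b-1)(q+n\mu)\big]-\frac{AN'qL}{b}.$$
Divide by $N'Q$. Using (4), $n\mu\le q$, $A\le nq$ and $N\le N'$, we obtain
$$R\ge\frac N{N'}R_n(\mu)-\frac{4(b-1)}{q+1}-\frac{2nqL}{b(q+1)}. \tag{21}$$

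*Step 4: the choice of $b$.* Let $x=\sqrt{nqL/2}$ and $b=\lfloor x\rfloor+1$. Then $b-1\le x$ and $2nqL/b=4x^2/b\le4x$. The two subtracted terms in (21) add up to at most
$$\frac{8x}{q+1}\le4\sqrt{\frac{2nL}{q+1}} .$$
Since $R_n$ is decreasing and $\mu\le q/n$,
$$\frac n{q+1}\le\frac{n+1}{q+1}=1+R_n(q/n)\le1+R_n(\mu).$$
As $4\sqrt2<6$, this proves (15). ∎

### C. Proof of Corollary 1

Taking $n=K$ in (15) gives (16) with the first value in the definition of $\kappa$.

For the second value, take $n=\min\big(K,\lceil N/\sqrt M\rceil\big)$. Then $n-1\le N/\sqrt M$, so
$$\frac N{N+n-1}\ge\frac1{1+M^{-1/2}} .$$
It remains to show that
$$\frac{R_{\rm MAN}}{1+M^{-1/2}}\le R_n(\mu)\le R_{\rm MAN}. \tag{22}$$
This is clear if $n=K$, so assume $n<K$. Then $n\mu\ge\sqrt M$, and (5) gives
$$R_n(\mu)\ge\frac{1-\mu}{\mu}\cdot\frac1{1+1/(n\mu)}\ge\frac{R_{\rm MAN}}{1+M^{-1/2}} .$$

For the upper bound in (22), take the MAN scheme with $K$ files, $K$ users and cache fraction $\mu$, and fix the requests of $K-n$ users. The result is a file-wise scheme for $n$ users with load $R_K(\mu)$. By Theorem 1(b), this load is at least $R_n(\mu)$.

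Substituting into (15) proves (16). Setting $L=0$ and using (2) proves (17). ∎

### D. Remarks

*a) On growing libraries.* Number the files in order of arrival. Delivery is causal whenever the broadcast for old requests stays the same as new files arrive. The caches may be recomputed in any way. By (17), the ratio of the MAN load to the best load of such schemes tends to $1$ as $N/K\to\infty$. It also tends to $1$ as $M\to\infty$, uniformly in $N$ and $K$.

*b) On what a better scheme must do.* Suppose that $M>0$, $R_{\rm MAN}\ge1$ and $R\le(\kappa-\eta)R_{\rm MAN}$ for some $\eta>0$. Then (16) gives
$$L\ge\frac{\eta^2R_{\rm MAN}^2}{36(1+R_{\rm MAN})}\ge\frac{\eta^2}{72}\,R .$$
So, for some demand, a constant fraction of the broadcast stays undetermined even when the requested files and all earlier files are known. This holds for every numbering of the files, since renumbering does not change $M$ or $R$.

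## V. Conclusion

We extended the optimality of the MAN scheme from uncoded placement to arbitrary placement, provided that the server encodes only the requested files and that $N\ge K(K+1)/2$ or $M\ge(K+1)/2$. With unrestricted delivery, the MAN scheme is optimal among file-wise placements exactly when it is optimal among uncoded ones. Under causal delivery, its multiplicative gap is at most $(1+M^{-1/2})^2$ for all parameters. All three results rest on one inequality for shifted demands.

Two questions remain open. The first is whether $R^\star_{\rm fw}=R^\star_{\rm u}$ when $KM/N<K-N$. The second is whether, for large libraries, coding across files can be combined with transmissions about unrequested files to beat the MAN scheme.

## Appendix A. Proof of Lemma 1

For $j\le q$ we have $\min(j,q)=j$. The terms of (10) with this index, moved to the right-hand side, combine to
$$jH(G_j\mid T_j)-\sum_{k=1}^jI(Z_k;G_j\mid T_j)=\sum_{k=1}^jH(G_j\mid Z_k,T_j).$$
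This is largest when $T_j=U$, so it is enough to treat that choice.

Put $V=(U,G_{[q]})$. For $k\in[n]$, let $a_k=\max(k,q+1)$ and
$$J_k=\sum_{j=a_k}^nI(Z_k;G_j\mid T_j)=I\big(Z_k;G_{[a_k:n]}\mid U,G_{[a_k-1]}\big).$$
We must show that
$$Qr+\sum_{k=1}^nJ_k\ \ge\ qH\big(G_{[q+1:n]}\mid V\big)+\sum_{1\le k\le j\le q}H(G_j\mid Z_k,U)-A\delta. \tag{23}$$

Define the array
$$f(m,j)=H\big(G_j\mid U,G_{[j-1]},Y_{[m]}\big),\qquad m\in[q],\ j\in[q+1:n].$$
Let $\mathcal D_k$ be the set of its cells with $j=k+m-1$. The diagonals $\mathcal D_1,\dots,\mathcal D_n$, some of which may be empty, partition the $q(n-q)$ cells. By the second hypothesis, every $(m,j)\in\mathcal D_k$ satisfies
$$I\big(Z_k;G_j\mid U,G_{[j-1]},Y_{[m]}\big)\ge f(m,j)-\delta. \tag{24}$$
By the first hypothesis,
$$J_k=I\big(Z_k;G_{[a_k:n]},Y_{[q]}\mid U,G_{[a_k-1]}\big). \tag{25}$$

*Users $k>q$.* Expand (25) by the chain rule in the order $Y_1,G_k,Y_2,G_{k+1},\dots$, with any remaining variables last. Keep the terms in (24) and drop the others, which are nonnegative. This gives
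$$J_k\ge\sum_{(m,j)\in\mathcal D_k}\big(f(m,j)-\delta\big). \tag{26}$$

*Users $k\le q$.* The conditioning in (25) is now $V$. Expand with the block $Y_{[q+1-k]}$ first, followed by the pairs $Y_m,G_j$ for $(m,j)\in\mathcal D_k$ in increasing order. This gives
$$J_k\ge I\big(Z_k;Y_{[q+1-k]}\mid V\big)+\sum_{(m,j)\in\mathcal D_k}\big(f(m,j)-\delta\big). \tag{27}$$
For $m\le q+1-k$, the index $j=k+m-1$ is at most $q$, so $V$ contains $G_j$. Hence
$$\begin{aligned}H(Y_m\mid Z_k,V)&\le H(Y_m\mid Z_k,U,G_j)\\&=H(Y_m\mid Z_k,U)+H(G_j\mid Y_m,Z_k,U)-H(G_j\mid Z_k,U)\\&\le r+\delta-H(G_j\mid Z_k,U).\end{aligned}$$
By subadditivity of entropy,
$$I\big(Z_k;Y_{[q+1-k]}\mid V\big)\ge H\big(Y_{[q+1-k]}\mid V\big)-(q+1-k)(r+\delta)+\sum_{j=k}^qH(G_j\mid Z_k,U). \tag{28}$$

*Summation.* Substitute (28) into (27), and add (26) and (27) over all users. As $k$ runs over $[q]$, so does $q+1-k$. Since $Q+q(n-q)=A$, we obtain
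$$\sum_{k=1}^nJ_k\ge\sum_{m=1}^q\Big[H\big(Y_{[m]}\mid V\big)+\sum_{j=q+1}^nf(m,j)\Big]+\sum_{1\le k\le j\le q}H(G_j\mid Z_k,U)-Qr-A\delta .$$
By the chain rule, each bracket equals $H(Y_{[m]},G_{[q+1:n]}\mid V)$, which is at least $H(G_{[q+1:n]}\mid V)$. This proves (23). ∎

## Appendix B. Proof of Lemma 2

The files are independent. So, for $i\notin\mathcal I$,
$$I(Z_k;F_i\mid F_{\mathcal I})=I(Z_k,F_{\mathcal I};F_i),$$
which does not decrease when another file is added to $\mathcal I$. Averaging gives $\iota_1\le\dots\le\iota_N$. By the chain rule, $\sum_j\iota_j\le MB$.

Let $E_x=w_1+\dots+w_x-xP/N$. Then $E_x\ge0$ and $E_N=0$. Summation by parts gives
$$\sum_{j=1}^N\Big(w_j-\frac PN\Big)\iota_j=-\sum_{x=1}^{N-1}E_x\,(\iota_{x+1}-\iota_x)\le0 .$$
Therefore $\sum_jw_j\iota_j\le(P/N)MB=P\mu B$. ∎

## Appendix C. Proof of Lemma 3

For each value of $V$, list the values of $Y$ in order of nonincreasing conditional probability. Let $C\in[2^\ell]$ be the position of $Y$ in this list. Then $(C,V)$ determines $Y$.

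The value in position $c$ has conditional probability at most $1/c$. Hence the expectation of $\log C$ is at most $H(Y\mid V)$. The variable $D=\lfloor\log C\rfloor$ takes at most $\ell+1$ values, and given $D$, the variable $C$ takes at most $2^D$ values. Thus
$$H(C)=H(D)+H(C\mid D)\le\log(\ell+1)+H(Y\mid V).\qquad∎$$
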